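# A Short Regret Analysis for Bandits with Delayed Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the stochastic $K$-armed bandit in which rewards arrive after random delays and only their sum is observed. Pike-Burke, Agrawal, Szepesvári and Grünewälder showed that their algorithm IUCB-DAF has logarithmic regret in this setting, even for unbounded delays. We give a short proof of their theorem, for the same algorithm and with smaller lower order terms. It consists of one Chernoff bound, which covers reward noise and delay together, and one pathwise inequality for the regret. The only result it quotes is Hoeffding's lemma.

## 1 Introduction

A retailer who rotates several online adverts can record how much is sold each day, but can rarely tell which advert led to a sale or when it was shown. Pike-Burke et al. [7] modelled this as *bandits with delayed anonymous feedback*. Each play generates a reward that arrives after a random delay, and the learner sees only the total arriving at each step. Their algorithm, IUCB-DAF, plays each arm in long runs and discards arms that look poor. Their main result [7, Theorem 3] bounds its regret for unbounded delays.

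The existing proofs have two costly parts. The first bounds the distortion caused by rewards that arrive during the wrong run. This is delicate because the positions of the runs depend on the delays themselves. The second is a case analysis, taken from [2], of the ways in which elimination can go wrong.

Our key observation is that the distortion needs no tail bound of its own. It is at most a count of late rewards, and this count can be carried through the usual proof of Hoeffding's inequality with the usual exponent. It shifts the threshold and leaves the failure probability unchanged. For the regret, we stop at the first round in which a comparison between arms fails. This replaces the case analysis by an inequality that holds on every sample path.

### 1.1 Related work

The proof in [7] centres the entering and leaving rewards, bounds their variances, and applies Bernstein's inequality to each. It treats the noise by Hoeffding's inequality and then follows the three cases of [2]. The times at which an arm is played are handled as if they were fixed. The published version [8] is the closest work to ours, and has the simplest proof we know that accounts for their randomness. It combines Freedman's inequality, the Azuma–Hoeffding inequality and Doob's optional skipping theorem, and again follows [2] for the regret. The same martingale route is taken in [1] for a related model, and [3] reuses the analysis of [8] for bounded delays. Other algorithms are studied in [9], with $\log T$ in place of $\log(T\Delta_j^2)$, and in [6], with regret of order $T^{2/3}$ for a combinatorial problem. Neither yields the theorem of [7].

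Several of our ingredients come from these works. Counting outstanding rewards goes back to [5]. From [7, 8] we take the idea of charging the distortion to rewards that cross the boundary of a phase or round, and from [8] that of conditioning on everything generated so far. Tail sums like (1) below appear in [6, 9]. Charging a mistake in round $m$ at order $2^{-m}T$ and summing a geometric series is due to [2]. Our contribution is to merge the concentration steps into one and the regret cases into one. We also give an explicit argument for ties between optimal arms.

## 2 Problem definition

There are $K\ge2$ arms. Arm $j$ has a reward distribution on $[0,1]$ with mean $\mu_j$, and a random delay $\tau_j\in\{0,1,\dots\}$. Let $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. At time $t$ the learner plays an arm $j_t$. Given the past and $j_t$, a reward $R_t$ and a delay $D_t$ are drawn independently from the distributions of that arm. With $\chi$ denoting the indicator function, the observation and the regret are
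$$X_t=\sum_{l\le t}R_l\,\chi\{l+D_l=t\},\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta_{j_t}.$$

A *phase* is a run of consecutive plays of one arm. The hypothesis of [7, Theorem 3] is that a known constant $c$ bounds the expected number of rewards entering or leaving any phase. We read this as applying to a phase of any length after any fixed sequence of plays. It then says that
$$\sum_{k\ge0}\ \max_{a\ne j}P(\tau_a>k)\le c\qquad\text{for every arm } j.\tag{1}$$
Indeed, the reward from a play of arm $a$ made $k+1$ steps before a phase of length $\nu$ enters that phase with probability $P(k<\tau_a\le k+\nu)$. So the sum in (1) is the supremum of the expected number of rewards entering a phase of $j$ from other arms. The expected number leaving is at most $E[\tau_j]$, which is at most $c$ by (1) applied to another arm.

## 3 The IUCB-DAF algorithm

The algorithm of [7] works in rounds $m=1,2,\dots$, with sample sizes $0=n_0\le n_1\le\cdots$ and confidence widths $w_m$. The first active set $L_1$ contains all arms. Round $m$ is as follows.

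1. In a fixed order, play each $j\in L_m$ for one phase of length $n_m-n_{m-1}$.
2. For $j\in L_m$, let $\bar X_{m,j}$ be the average of $X_t$ over the $n_m$ times at which $j$ has been played.
3. Set $L_{m+1}=\{j\in L_m:\ \bar X_{m,j}+w_m\ge\max_{i\in L_m}\bar X_{m,i}-w_m\}$.

Put $\tilde\Delta_m=2^{-m}$. Rounds continue while $T\tilde\Delta_m^2\ge4$, and afterwards active arms may be played in any manner. (In [7] the quantity $\lambda^*$ of Section 4.3 is described as a floor on $\tilde\Delta_m$, but the proof there uses rounds below this floor. We let the rounds continue, as in [8].) For the analysis we let play run past time $T$, so that every round is completed. This does not change $\mathrm{Reg}_T$.

## 4 Unbounded delay

### 4.1 Parameter choices

Write $\ell_m=\log(T\tilde\Delta_m^2)$. We use the tuning in terms of $c$ from [7, Section 5.4 and Appendix C.2.2]:
$$n_m=\left\lceil\frac{\Big(\sqrt{\ell_m}+\sqrt{\ell_m+16\tilde\Delta_m(\ell_m+mc)}\Big)^2}{2\tilde\Delta_m^2}\right\rceil,\qquad w_m=\sqrt{\frac{\ell_m}{2n_m}}+\frac{4\ell_m+4mc}{n_m}.\tag{2}$$
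The sequence $n_m$ is nondecreasing, and
$$w_m\le\frac{\tilde\Delta_m}{2},\qquad n_m\le1+\frac{2\ell_m}{\tilde\Delta_m^2}+\frac{16(\ell_m+mc)}{\tilde\Delta_m}.\tag{3}$$
These facts are checked in Appendix A.1.

### 4.2 High confidence bounds

**Lemma 1** *Assume (1) and fix a round $m$. At the start of each round $r\le m$, select an arm $a_r\in L_r$ using the observations so far. Let $I_r$ be its phase in that round, and let $I=I_1\cup\dots\cup I_m$. Then, for either sign $\sigma=\pm1$,*
$$P\Big(\sigma\sum_{t\in I}(X_t-\mu_{j_t})>n_mw_m\Big)\le\frac1{T\tilde\Delta_m^2}.$$

*Proof:* See Appendix A.2. We bound the sum by the reward noise plus a count of late rewards, and compute one exponential moment a round at a time. □

### 4.3 Regret bounds

**Theorem 2** *Assume (1). For every $\lambda\ge8/\sqrt T$, the expected regret of IUCB-DAF is at most*
$$\sum_{j:\Delta_j>\lambda}\left(\frac{(32+64\Delta_j)\log(T\Delta_j^2)}{\Delta_j}+64c\log_2\frac4{\Delta_j}+\Delta_j+\frac{64}{\Delta_j}\right)+\sum_{j:0<\Delta_j\le\lambda}\frac{64}\lambda+T\max_{j:\Delta_j\le\lambda}\Delta_j.$$

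*Proof:* See Appendix A.3. Until a comparison first fails, every arm is eliminated on time. If the first failure is in round $m$, all remaining gaps are at most $4\tilde\Delta_m$, so the rest of the game costs at most $4\tilde\Delta_mT$. □

Theorem 3 of [7] states, for $\lambda\ge\lambda^*=(1+\sqrt{17+16c})^2/(2\sqrt T)$, the bound
$$\begin{aligned}&\sum_{j:\Delta_j>\lambda}\left(\frac{8\big(2+8\Delta_j+2\sqrt{1+8\Delta_j}\big)\log(T\Delta_j^2)+64\sqrt{c\log(T\Delta_j^2)}+128c+288}{\Delta_j}+\Delta_j\right)\\&\qquad+\sum_{j:0<\Delta_j\le\lambda}\frac{192}\lambda+T\max_{j:\Delta_j\le\lambda}\Delta_j.\end{aligned}$$
Theorem 2 implies this term by term, because $\lambda^*>8/\sqrt T$, $\sqrt{1+8\Delta_j}\ge1$, and $\log_2(4/\Delta)\le2/\Delta$ for $0<\Delta\le1$.

### 4.4 Selecting $c$

If all arms have the same delay $\tau$, then (1) holds with $c=E[\tau]$. Theorem 2 then gives the rate $\log(T\Delta_j^2)/\Delta_j+E[\tau]\log(4/\Delta_j)$ per arm obtained in [8]. Taking $\lambda=8\sqrt{K\log K/T}$ gives the corresponding worst case bound $O(\sqrt{KT\log K}+KE[\tau]\log T)$.

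For arm dependent delays one can always take $c=\max_j\sum_{a\ne j}E[\tau_a]$. The sub-Gaussian and finite variance constants in [7, Section 5.4.1] are also derived by bounding tail sums of the form (1). That section further allows each arm its own tuning, which we discuss in Appendix B.

## 5 Conclusion

We have derived the regret bound of IUCB-DAF from Hoeffding's lemma alone. Delay enters the argument only through a count of late rewards, which adds $4mc$ to the threshold in round $m$. The leading constant $32$ is the same as in [2, 7], and we have not tried to improve it.

# Appendix

## A Unbounded Delay

### A.1 Parameter Choices

Solving a quadratic in $\sqrt n$ shows that $n_m$ is the least positive integer $n$ with
$$\frac1{\tilde\Delta_m}\left(\sqrt{\frac{\ell_m}{2n}}+\frac{4\ell_m+4mc}{n}\right)\le\frac12 .$$
This gives $w_m\le\tilde\Delta_m/2$. Since $\ell_m\ge\log4$, we have $\ell_{m-1}=\ell_m+\log4\le2\ell_m$. So the left side is nondecreasing in $m$, and hence so is $n_m$. The upper bound on $n_m$ in (3) follows from $(x+y)^2\le2x^2+2y^2$.

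### A.2 Confidence Bounds

We use Hoeffding's lemma [4]: if $R\in[0,1]$ has mean $\mu$, then $E[e^{\theta(R-\mu)}]\le e^{\theta^2/8}$ for all real $\theta$.

**Proof of Lemma 1.** Cut each round $r\le m$ into three *blocks*, possibly empty: the times before $I_r$, the phase $I_r$, and the times after $I_r$. Call a play *late* if its reward arrives after the end of its block. Let $N_r$ be the number of late plays in round $r$.

Since $I$ is a union of blocks, a play that is not late contributes equally to $\sum_{t\in I}X_t$ and $\sum_{t\in I}R_t$. A late play changes their difference by at most one. Therefore
$$\sigma\sum_{t\in I}(X_t-\mu_{j_t})\le\sum_{r=1}^mZ_r,\qquad\text{where}\quad Z_r=N_r+\sigma\sum_{t\in I_r}(R_t-\mu_{a_r}).$$

Put $\theta=\sqrt{8\ell_m/n_m}$. By (2) and (3),
$$w_m=\frac\theta4+\frac{\theta^2}2+\frac{4mc}{n_m}\le\frac14.\tag{4}$$
Thus $\theta\le1/2$, and so $e^\theta-1\le4\theta/3$. An indicator $Y$ with mean $p$ then satisfies $E[e^{\theta Y}]=1+p(e^\theta-1)\le e^{4\theta p/3}$.

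Let $\mathcal F_{r-1}$ be generated by the rewards and delays of all plays before round $r$, whether or not they have arrived. It determines $Z_1,\dots,Z_{r-1}$, and also the schedule and blocks of round $r$. Given $\mathcal F_{r-1}$, the rewards and delays of round $r$ are therefore independent.

A play of arm $a$ made $k$ steps before the last time in its block is late with probability $P(\tau_a>k)$. Each block omits at least one arm, so by (1) these probabilities sum to at most $c$ per block, and $3c$ per round. Together with Hoeffding's lemma, this gives
$$E[e^{\theta Z_r}\mid\mathcal F_{r-1}]\le\exp\big(4\theta c+\theta^2(n_r-n_{r-1})/8\big).$$
Multiplying over the rounds, and using Markov's inequality and (4),
$$P\Big(\sum_{r=1}^mZ_r>n_mw_m\Big)\le\exp\Big(4\theta mc+\frac{\theta^2n_m}8-\theta n_mw_m\Big)\le e^{-\theta^2n_m/8}=e^{-\ell_m}.\qquad\square$$

### A.3 Regret Bounds

**Proof of Theorem 2.** We may assume $\lambda<1$, since otherwise the last term of the bound suffices. Let $M$ be the largest $m$ with $4\tilde\Delta_m\ge\lambda$. As $\lambda\ge8/\sqrt T$, rounds $1,\dots,M$ are all run.

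*Failed comparisons.* When $L_m$ contains an optimal arm, let $\bar X_m^*$ be the largest estimate of an optimal arm in $L_m$. For suboptimal $j$, let $F_{m,j}$ be the event that $L_m$ contains both $j$ and an optimal arm, and
$$\bar X_{m,j}-\bar X^*_m>2w_m-\Delta_j.$$
On this event, $\bar X_{m,j}>\mu_j+w_m$ or $\bar X_m^*<\mu^*-w_m$. We apply Lemma 1 to each alternative, selecting an arbitrary active arm whenever the one described does not exist.

For the first, select $j$ in every round. For the second, select the active optimal arm with the largest current estimate (any optimal arm in round 1). Elimination removes the lowest estimates, so as long as an optimal arm is active,
$$n_r\bar X_r^*\ge n_{r-1}\bar X_{r-1}^*+\sum_{t\in I_r}X_t .$$
Hence $n_m\bar X_m^*\ge\sum_{t\in I}X_t$, and the lemma bounds the second alternative too. We obtain
$$P(F_{m,j})\le\frac2{T\tilde\Delta_m^2}.\tag{5}$$

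*The first failure.* Let $\rho$ be the first round $m\le M$ in which some $F_{m,j}$ occurs, or $M+1$ if there is none. We claim that for all $m\le\rho$,
$$L_m\text{ contains an optimal arm, and }\Delta_j\le4\tilde\Delta_m\text{ for all }j\in L_m.\tag{6}$$
This is clear for $m=1$. Suppose it holds for some $m<\rho$. Then $\bar X_{m,j}-\bar X_m^*\le2w_m-\Delta_j$ for every $j\in L_m$, so the arm attaining $\bar X_m^*$ survives. Every survivor $j$ has $\bar X_{m,j}-\bar X_m^*\ge-2w_m$, and so $\Delta_j\le4w_m\le4\tilde\Delta_{m+1}$. This proves (6).

*The regret.* Arms with $\Delta_j\le\lambda$ cost at most $T\max_{\Delta_j\le\lambda}\Delta_j$ in total. For an arm with $\Delta_j>\lambda$, let $m_j$ be the largest $m$ with $4\tilde\Delta_m\ge\Delta_j$. By (6), it is played at most $n_{m_j}$ times before round $\rho$.

If $\rho=M+1$, no such arm is played again. If $\rho\le M$, all plays from round $\rho$ on cost at most $4\tilde\Delta_\rho T$, and $F_{\rho,j}$ occurs for some suboptimal $j$ with $\max(\Delta_j,\lambda)\le4\tilde\Delta_\rho$. So on every sample path,
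$$\mathrm{Reg}_T\le T\max_{j:\Delta_j\le\lambda}\Delta_j+\sum_{j:\Delta_j>\lambda}\Delta_jn_{m_j}+\sum_{j:\Delta_j>0}\ \sum_{m:\,4\tilde\Delta_m\ge\max(\Delta_j,\lambda)}4\tilde\Delta_mT\,\chi\{F_{m,j}\}.$$

By (5), the $m$th term of the inner sum has expectation at most $8\cdot2^m$. That sum runs over $2^m\le4/\max(\Delta_j,\lambda)$, so its expectation is at most $64/\max(\Delta_j,\lambda)$. Finally, $\Delta_j/4\le\tilde\Delta_{m_j}<\Delta_j/2$, so (3) gives
$$\Delta_jn_{m_j}\le\Delta_j+\frac{32\log(T\Delta_j^2)}{\Delta_j}+64\log(T\Delta_j^2)+64c\log_2\frac4{\Delta_j}.$$
Adding these bounds proves the theorem. □

## B Arm Dependent Parameters

Theorem 2 covers arm dependent delays and any number of optimal arms, with the common tuning (2). In [7, Section 5.4.1], arm $j$ may instead be tuned with its own constants $c_{1,j},c_{2,j}\le c$, which bound the sum in (1) and $E[\tau_j]$ respectively. This replaces $4c$ in (2) by
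$$\kappa_j=c_{1,j}+c_{2,j}+2\max(c_{1,j},c_{2,j})\le4c,$$
giving parameters $n_{m,j}\le n_m$ and $w_{m,j}\le\tilde\Delta_m/2$.

Theorem 2 also holds for this tuning if the optimal arms share their constants, and in particular if the optimal arm is unique. Two changes are needed.

1. In Appendix A.2, set $Z_r=0$ once the arm or arms being followed are eliminated. The lateness probabilities in a round sum to at most $2c_{1,j}+c_{2,j}$, and $\frac43(2c_{1,j}+c_{2,j})\le\kappa_j$. So the same calculation gives the same failure probability.
2. In Appendix A.3, replace $2w_m$ by $w_{m,j}+w_{m,*}$, where $w_{m,*}$ is the width of the optimal arms.

We do not analyse tunings that differ between tied optimal arms or that depend on the random start times of the phases. In both cases the common tuning (2), with the same $c$, attains the bound of [7].
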